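# The multi-terminal vertex separator problem: A short proof of NP-hardness for three terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with $k$ terminals, the multi-terminal vertex separator problem asks for a smallest set of non-terminal vertices meeting every path between two terminals. In this paper we give a short proof that the problem is NP-hard for $k=3$. We reduce directly from the unrestricted vertex cover problem, using a subgraph of the graph of Cornaz, Magnouche, Mahjoub and Martin. The lower bound on the size of a separator comes from one application of the identity $|A|+|B|-|A\cap B|=|A\cup B|$. We then extend the reduction to every fixed $k\ge 3$, and show that a $\rho$-approximation for $k$ terminals yields a $\frac{k\rho-2}{k-2}$-approximation for vertex cover.

*Keywords:* Vertex separator problem, Node multiway cut, Vertex cover, Complexity, Approximation

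## 1. Introduction

Let $G=(V\cup T,E)$ be a simple graph in which $T$ is a set of $k$ *terminals*. A set $S\subseteq V$ is a *separator* if it meets every path joining two terminals. The *multi-terminal vertex separator problem* (MTVSP), also known as node multiway cut, asks for a separator of minimum size. For $k=2$ it is a minimum cut problem. Our subject is the first main result of Cornaz, Magnouche, Mahjoub and Martin [2, Theorem 2.1], the NP-hardness of the MTVSP. Their proof establishes it for three terminals, and we prove it in this form.

Several proofs are known. Attaching a pendant terminal to every vertex of a graph turns its vertex covers into separators [6]. This is the shortest argument when $k$ is part of the input, but it says nothing about fixed $k$. In [3], Dahlhaus et al. prove that the edge version is NP-hard for three terminals, and in [6] Garg et al. reduce the edge version to the vertex version. In [2], the authors give a direct reduction from vertex cover and verify it through five propositions. In [10, Theorem 5], Papadopoulos and Tzimas start from vertex cover in tripartite graphs and attach one terminal to each part. The hardness of that starting problem takes another reduction, for instance the double subdivision of Poljak [11]. These two steps form the simplest earlier proof for three terminals that we know.

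In this paper we give a one-step proof, which uses only the NP-hardness of vertex cover in arbitrary graphs. The gadget is not new. Our graph is that of [2] with one of every two cross edges removed, and replacing a vertex by a three-vertex path reverses the folding rule for vertex cover [1]. The remark that separators are covers when each terminal is joined to one part is also used in [10]. Our contribution is the verification. We describe all the separators by two conditions on sets and read off their minimum size by inclusion–exclusion.

Section 2 contains the proof and compares it with the earlier ones. Section 3, on which the proof does not depend, deals with more terminals and with approximation. Section 4 concludes. We end this section with some notation.

A *vertex cover* of a graph $H=(U,F)$ is a subset of $U$ meeting every edge, and $\tau(H)$ is the minimum size of one. The *vertex cover problem* (VCP) asks for a cover of this size and is NP-hard [7]. We write $n=|U|$ and $m=|F|$, and suppose $n\ge1$. All instances are unweighted. The instances studied in [2] are subject to four assumptions, which our reductions respect.

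**Assumption 1.** No two terminals are adjacent.

**Assumption 2.** No two terminals have a common neighbour.

**Assumption 3.** Every vertex of $V$ is internal to a path that joins two terminals and contains no other terminal.

**Assumption 4.** The graph is connected.

## 2. Complexity analysis

### 2.1. Three terminals

**Theorem 2.1.** *The MTVSP is NP-hard, even for instances with exactly three terminals that satisfy Assumptions 1–4.*

**Proof.** Let $H=(U,F)$ be an instance of the VCP, and direct its edges arbitrarily. Build an undirected graph $G$ in linear time as follows.

- Take three disjoint stars, the $i$-th having the terminal $t_i$ as its centre and the vertices $u_i$, $u\in U$, as its leaves.
- For each $u\in U$, add the edges $u_1u_3$ and $u_2u_3$.
- For each edge of $H$, directed from $u$ to $v$, add the edge $u_1v_2$.

Call the added edges *links*. A link joins leaves of two different stars, so a separator must contain one of its ends. Conversely, deleting a set of leaves that meets every link leaves three disjoint stars. Hence, writing $S_i=\{u\in U: u_i\in S\}$, a set $S$ of leaves is a separator if and only if

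$$S_3\supseteq U\setminus(S_1\cap S_2),\tag{1}$$

$$u\in S_1\ \text{ or }\ v\in S_2\quad\text{for every edge of $H$ directed from $u$ to $v$.}\tag{2}$$

For any separator $S$, the set $S_1\cup S_2$ is a vertex cover of $H$ by (2). So (1) gives

$$|S|\ \ge\ |S_1|+|S_2|+n-|S_1\cap S_2|\ =\ n+|S_1\cup S_2|\ \ge\ n+\tau(H).\tag{3}$$

If $R$ is a minimum vertex cover, then $S_1=S_2=R$ and $S_3=U\setminus R$ satisfy (1) and (2), and give equality in (3). Thus the minimum size of a separator is $n+\tau(H)$.

Finally, Assumptions 1 and 2 hold because the stars are disjoint, Assumption 3 because every leaf is an end of a link, and Assumption 4 because links join the third star to the other two. ■

**Remark 2.1.** In [2] a separator is also described as a set whose removal leaves exactly $k$ components, each containing one terminal. Every separator of our graph leaves exactly three stars, so the theorem holds under this definition too.

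### 2.2. Comparison with earlier proofs

Table 1 lists the three elementary reductions from the unrestricted VCP. In its first row we omit the edges that [10] adds inside the parts, since they serve another purpose there.

**Table 1.** Reductions from the VCP to the MTVSP with three terminals.

| Proof | Transformations | Non-terminals | Edges between non-terminals | Optimum |
|---|---|---|---|---|
| [11] followed by [10] | 2 | $n+2m$ | $3m$ | $m+\tau(H)$ |
| [2] | 1 | $3n$ | $2n+2m$ | $n+\tau(H)$ |
| Theorem 2.1 | 1 | $3n$ | $2n+m$ | $n+\tau(H)$ |

The proof in [2] defines maps in both directions between covers and separators. It checks them by cases, studies their composition on minimum separators, and then shows by contradiction that both preserve optimality. Inequality (3) holds for every separator and makes these steps unnecessary.

The tripartite proof is already short, and the gain over it is smaller. There, the original vertices lying in a separator need not cover $H$. One has to repair the set, by adding an end of each uncovered edge and charging it to a subdivision vertex. In our proof $S_1\cup S_2$ is a cover as it stands. The intermediate problem and the repair step both disappear.

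## 3. More terminals and approximation

### 3.1. An exact formula for $k$ terminals

For $k\ge3$ and a graph $H=(U,F)$, let $G_k(H)$ be obtained as follows.

- Take $k$ disjoint stars, the $i$-th having the terminal $t_i$ as its centre and the vertices $u_i$, $u\in U$, as its leaves. We call $u_1,\dots,u_k$ the *copies* of $u$.
- For each $u\in U$ and each $i<k$, add the link $u_iu_k$.
- For each $uv\in F$ and each ordered pair of distinct indices $i,j<k$, add the link $u_iv_j$.

The graph $G_3(H)$ is the one used in [2]. As in Section 2, every link joins leaves of two different stars, every leaf is an end of a link, and the last star is linked to all the others. Hence $G_k(H)$ satisfies Assumptions 1–4, and its separators are the sets of leaves that meet every link.

**Theorem 3.1.** *For every $k\ge3$, the minimum size of a separator of $G_k(H)$ is $n+(k-2)\tau(H)$. Moreover, from any separator $S$ one can compute in polynomial time a vertex cover $R$ of $H$ with $|S|\ge n+(k-2)|R|$.*

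**Proof.** If $R$ is a vertex cover, then
$$\{u_i: u\in R,\ i<k\}\cup\{u_k:u\notin R\}$$
meets every link and has size $n+(k-2)|R|$.

Conversely, let $S$ be a separator, and let $R$ be the set of vertices of $H$ having at least $k-1$ copies in $S$. A vertex $u\notin R$ has two copies outside $S$. Neither is $u_k$, since $u_k$ is linked to all the other copies of $u$. If an edge $uv$ had both ends outside $R$, we could therefore choose distinct $i,j<k$ with $u_i,v_j\notin S$, and $S$ would miss the link $u_iv_j$. So $R$ is a vertex cover. Every $u\in U$ has at least one copy in $S$, because of the link $u_1u_k$. Thus
$$|S|\ge(k-1)|R|+(n-|R|)=n+(k-2)|R|.\qquad ■$$

In particular, the MTVSP is NP-hard under Assumptions 1–4 for every fixed $k\ge3$.

### 3.2. Approximation

We use the following theorem of Nemhauser and Trotter [8]. Given a graph $H$, one can find in polynomial time disjoint vertex sets $C$ and $W$ such that

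- $C\cup R$ is a vertex cover of $H$ whenever $R$ is a vertex cover of $H[W]$;
- $\tau(H)=|C|+\tau(H[W])$;
- $|W|\le2\tau(H[W])$.

**Theorem 3.2.** *Fix $k\ge3$ and $\rho\ge1$. If the MTVSP with $k$ terminals has a polynomial-time $\rho$-approximation algorithm, even only under Assumptions 1–4, then the VCP has a polynomial-time $\frac{k\rho-2}{k-2}$-approximation algorithm.*

**Proof.** Compute $C$ and $W$. If $W=\emptyset$, then $C$ is a minimum cover. Otherwise let $\tau'=\tau(H[W])$, and run the algorithm on $G_k(H[W])$ to obtain a separator $S$. Theorem 3.1 gives a cover $R$ of $H[W]$ with
$$(k-2)|R|\ \le\ |S|-|W|\ \le\ (\rho-1)|W|+\rho(k-2)\tau'\ \le\ (k\rho-2)\tau'.$$
As $\frac{k\rho-2}{k-2}\ge1$, the cover $C\cup R$ of $H$ has size at most $\frac{k\rho-2}{k-2}\,(|C|+\tau')=\frac{k\rho-2}{k-2}\,\tau(H)$. ■

**Corollary 3.1.** *Fix $k\ge3$, and suppose that no polynomial-time algorithm approximates the VCP within a constant factor smaller than $\gamma$. Then none approximates the MTVSP with $k$ terminals within a constant factor smaller than $\gamma-\frac{2(\gamma-1)}{k}$.*

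**Proof.** The inequality $\rho<\gamma-\frac{2(\gamma-1)}{k}$ is equivalent to $\frac{k\rho-2}{k-2}<\gamma$. ■

Suppose that $\mathrm P\ne\mathrm{NP}$. By Dinur and Safra [4], the hypothesis holds for $\gamma=10\sqrt5-21>1.36067$. This excludes the factor $1.3606$ for every fixed $k\ge10^4$.

The recent preprint [9] states that the VCP is NP-hard to approximate within every fixed factor below $2$. Granting this result, Corollary 3.1 excludes every factor below $2-2/k$ for every fixed $k\ge3$, which matches the $(2-2/k)$-approximation algorithm of [6]. This threshold is due to Ene, Vondrák and Wu [5], who obtain it for the weighted problem from the Unique Games Conjecture through a general theorem on constraint satisfaction problems. Theorem 3.2 derives it from the threshold for vertex cover alone.

**Remark 3.1.** In [2, Corollary 2.1], hardness of approximation within $1.3606$ is inferred from the three-terminal reduction. The statement is true when $k$ is unrestricted, by the above or by the pendant reduction of [6]. It does not follow from that three-terminal reduction, whose additive term $n$ changes the ratios. Indeed, three terminals admit a $\frac43$-approximation [6], and $\frac43<1.3606$.

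## 4. Conclusion

In this paper we have proved that the MTVSP is NP-hard for three terminals, using one transformation and one inclusion–exclusion count. We have also obtained the formula $n+(k-2)\tau(H)$ for every $k\ge3$, which transfers approximation lower bounds from vertex cover to instances with a fixed number of terminals. It would be interesting to know whether the three-terminal edge version [3] admits an equally short proof.

## References

[1] J. Chen, I.A. Kanj, W. Jia, Vertex cover: further observations and further improvements, J. Algorithms 41 (2) (2001) 280–301.

[2] D. Cornaz, Y. Magnouche, A.R. Mahjoub, S. Martin, The multi-terminal vertex separator problem: Polyhedral analysis and Branch-and-Cut, Discrete Appl. Math. 256 (2019) 11–37.

[3] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, M. Yannakakis, The complexity of multiterminal cuts, SIAM J. Comput. 23 (4) (1994) 864–894.

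[4] I. Dinur, S. Safra, On the hardness of approximating minimum vertex cover, Ann. of Math. 162 (1) (2005) 439–485.

[5] A. Ene, J. Vondrák, Y. Wu, Local distribution and the symmetry gap: Approximability of multiway partitioning problems, in: Proceedings of SODA 2013, pp. 306–325; full version arXiv:1503.03905.

[6] N. Garg, V.V. Vazirani, M. Yannakakis, Multiway cuts in node weighted graphs, J. Algorithms 50 (1) (2004) 49–61; preliminary version in ICALP 1994, pp. 487–498.

[7] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[8] G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Program. 8 (1975) 232–248.

[9] OpenAI, The factor-two hardness threshold for Vertex Cover, preprint, 23 September 2026, github.com/openai/math.

[10] C. Papadopoulos, S. Tzimas, Subset feedback vertex set on graphs of bounded independent set size, Theoret. Comput. Sci. 814 (2020) 177–188; theorem numbering as in arXiv:1805.07141.

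[11] S. Poljak, A note on stable sets and colorings of graphs, Comment. Math. Univ. Carolin. 15 (1974) 307–309.
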